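\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sm}{\mathcal{S}}
\newcommand{\conv}{\operatorname{cv}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\dist}{\operatorname{Dist}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bom}{\boldsymbol{\omega}}

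\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{On the Number of Unstable Fixed Points Visited by One Orbit\\
of a Modern Continuous Hopfield Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modern continuous Hopfield networks have unstable fixed points near faces of the pattern polytope, and experiments in \cite{beise} suggest that orbits pass by such points before they retrieve a pattern. We ask how many of them a single orbit can visit. For $n$ generic unit-length patterns in $\R^d$ and large scaling factor, the answer is at most $d$ if $d\le3$. For every $d\ge4$, the maximum is of exact order $n^{\lfloor d/2\rfloor}$, which is also the order of the maximal number of faces. With $5m-1$ patterns in $\R^{2m}$, one orbit can visit $2^m$ unstable fixed points. The visited points all have the same number of unstable directions, and the behavior persists under perturbation of the patterns. The proof shows that the update rule is a Morse--Smale map whose connecting orbits are described by a directed graph on the faces, and then builds a counter into this graph. If all faces satisfy the separation condition of \cite{beise}, the graph reduces to face inclusion and the bound $d$ holds in every dimension.
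\end{abstract}

\section{Introduction}

An associative memory in the sense of Hopfield \cite{hopfield} answers a query by iterating an update rule until it comes to rest. For the modern continuous Hopfield network of \cite{ramsauer}, this rule is the \textbf{continuous Hopfield function}
\begin{equation}\label{eq:f}
 f(\bx)=\bW\sm_\beta(\bW^T\bx)
 =\frac{\sum_{j=1}^n\bw_j\exp(\beta\,\bw_j^T\bx)}{\sum_{j=1}^n\exp(\beta\,\bw_j^T\bx)} .
\end{equation}
Here $\sm_\beta$ is the softmax function with scaling factor $\beta>0$, and the columns $\bw_1,\dots,\bw_n\in\R^d$ of $\bW$ are the stored patterns. Throughout, $d\ge2$ and the patterns are distinct and of unit length. They are thus the vertices of their convex hull $P$.

For large $\beta$, there is an attractive fixed point near each pattern \cite{ramsauer}. The softmax function itself has one fixed point for every face of the standard simplex \cite{tino}. Beise \cite{beise} showed that unstable fixed points also occur near faces of a general $P$, under a condition called convex inner product separation (CIPS). He further observed, in planar examples, that orbits can pass near these points on their way to a pattern. This leads to the question of the present work:
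\begin{center}
\emph{How many unstable fixed points can one orbit visit?}
\end{center}

There are two reasons to expect the answer $d$. First, the estimates in \cite{beise} describe orbits that move from a face to one of its subfaces, and this can happen at most $d$ times. Second, $f$ is a discretization of the gradient flow $\dot\bx=f(\bx)-\bx$. Along a transversal connection between two equilibria of a flow, the number of unstable directions strictly decreases. We show that the expectation is correct for $d\le3$, and that for each $d\ge4$ it fails as badly as the number of faces allows.

Earlier work on \eqref{eq:f} treats bifurcations of fixed points \cite{schimmenti} and the parts of the basins that $f$ shares with the flow \cite{villatoro}. Morse--Smale gradient flows are proposed as models of associative memory in \cite{hess}. The limit $\beta=\infty$ of \eqref{eq:f} is the iterated linear optimization of \cite{fkp}, where fixed points are described by normal cones. In our setting they are the critical points of the distance to the patterns, cf.\ \cite{siersma}. Point sets in $\R^{d-1}$ with order $n^{\lfloor d/2\rfloor}$ such critical points follow from \cite{ep}. That result counts critical points, whereas our task is to lead one orbit through that many. In optimization, \cite{du} constructs a function on $\R^d$ for which gradient descent passes $d$ saddles, and \cite{pesme} describes the saddle-to-saddle dynamics of diagonal linear networks, where the connections are supported by invariant coordinate subspaces. It is classical that diffeomorphisms, unlike flows, can have robust connections between saddles of equal index \cite{palis}. We know of no earlier example of such a connection for \eqref{eq:f}, and of no earlier determination of the length of chains of connections.

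\section{Main Result}\label{sec:main}

We first fix notation. The convex hull and the relative interior of a set are denoted by $\conv$ and $\ri$, and $\bx^{(i)}$ is the $i$-th component of $\bx$. Faces of $P$ are non-empty, and $P$ counts as a face. For a face $F$, let $I(F)$ be the set of indices of its vertices, and let $L_F$ be the linear space parallel to its affine hull. The orthogonal projections onto $L_F$ and $L_F^\perp$ are $\Pi_F$ and $\Pi_F^\perp$. We put
\[
 h(\bx):=\max_j\bw_j^T\bx,\quad
 E(\bx):=\{\by\in P:\by^T\bx=h(\bx)\},\quad
 N(G):=\{\bx\in\R^d:G\subset E(\bx)\}.
\]
Thus $E(\bx)$ is the face exposed by $\bx$, and $N(G)\subset L_G^\perp$ is the closed normal cone of the face $G$. For $\bx\in P$, let $C(\bx)$ be the face with $\bx\in\ri C(\bx)$. In this notation, a face $F$ is \textbf{CIPS} if $E(\bx)\subset F$ for all $\bx\in F$.

With $\bp=\sm_\beta(\bW^T\bx)$, the Jacobian of $f$ is the positive semidefinite matrix
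\begin{equation}\label{eq:jac}
 \bJ(\bx)=\beta\sum_{i<j}\bp^{(i)}\bp^{(j)}(\bw_i-\bw_j)(\bw_i-\bw_j)^T .
\end{equation}
A fixed point is \textbf{hyperbolic} if $1$ is not an eigenvalue of its Jacobian. Its \textbf{index} is the number of eigenvalues greater than $1$, and it is \textbf{unstable} if the index is positive. A \textbf{connection} from a fixed point $\bx^*$ to another one $\by^*$ is a sequence $(\bx_t)_{t\in\Z}$ with $\bx_{t+1}=f(\bx_t)$ that tends to $\bx^*$ as $t\to-\infty$ and to $\by^*$ as $t\to\infty$.

\begin{definition}
A sequence $\bx_1^*,\dots,\bx_l^*$ of distinct fixed points is an \textbf{itinerary} of length $l$ if for every $\varepsilon>0$ there are $\bx\in\R^d$ and times $t_1<\dots<t_l$ with
$\Vert f^{\circ t_i}(\bx)-\bx_i^*\Vert<\varepsilon$ for all $i$.
\end{definition}

\begin{definition}
The \textbf{face graph} has the faces of $P$ as nodes, with an arrow $F\to G$ whenever $F\cap N(G)\ne\emptyset$. A face with $F\to F$ is \textbf{critical}. An arrow $F\to G$ is \textbf{strict} if $\Pi_GL_F=L_G$ and there is an $\ba\in\ri F$ with $E(\ba)=G$. Such an $\ba$ is called a \textbf{witness}. The patterns are \textbf{regular} if
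\begin{equation}\label{eq:reg}
 \Pi_{E(\bx)}L_{C(\bx)}=L_{E(\bx)},\quad\text{equivalently}\quad
 L_{E(\bx)}\cap L_{C(\bx)}^\perp=\{0\},\qquad\text{for all }\bx\in P.
\end{equation}
\end{definition}

Regularity says that faces meet normal cones transversally. It holds on an open dense set of full measure among all $n$-tuples of unit vectors (Lemma~\ref{lem:generic}). Our results can be summarized as follows. Precise versions are given in Section~\ref{sec:proofs}.

\begin{theorem}[Informal]
Consider regular patterns and sufficiently large $\beta$.
\begin{enumerate}
\item The itineraries of $f$ are exactly the sequences of critical faces along walks in the face graph, and all connections are transversal.
\item If $d\le3$, or if all faces are CIPS, an orbit visits at most $d$ unstable fixed points.
\item For each $d\ge4$, the largest number of unstable fixed points that an orbit can visit, over all choices of $n$ patterns, is $\Theta(n^{\lfloor d/2\rfloor})$. If $d$ is unrestricted, it is $2^{\Theta(n)}$.
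\end{enumerate}
\end{theorem}

The mechanism is as follows. An orbit that leaves the fixed point of a critical face $F$ stays close to $F$ at first. If $F$ is not CIPS, the orbit may reach the normal cone of another face $G$ of the same dimension. Near that cone, $f$ expands the directions of $L_G$ by a factor of order $\beta$, so a small piece of $F$ is spread over almost all of $G$. From there the process can be repeated.

\section{Mathematical Formulation and Proofs}\label{sec:proofs}

For a face $G$, define
\[
 \mu_G(\bu):=\frac{\sum_{i\in I(G)}\bw_i\exp(\bw_i^T\bu)}{\sum_{i\in I(G)}\exp(\bw_i^T\bu)},\qquad \bu\in L_G .
\]
We use the classical fact that $\mu_G$ is a diffeomorphism from $L_G$ onto $\ri G$ \cite[Section~4.2]{fulton}. Since $f(\bx)=\mu_P(\beta\Pi_P\bx)$, the restriction of $f$ to the affine hull of $P$ is a diffeomorphism onto $\ri P$. Stable and unstable manifolds, and their transversality, refer to this restriction.

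If $F$ is critical, then $F\cap N(F)\subset F\cap L_F^\perp$ consists of a single point, denoted by $\bc_F$.

\begin{theorem}\label{thm:portrait}
For regular patterns there are $\varepsilon_0,\beta_0>0$ such that the following holds for all $\beta>\beta_0$.
\begin{enumerate}
\item There is one fixed point $\bx_F=\bc_F+O(1/\beta)$ for each critical face $F$, and there are no others. It is hyperbolic of index $\dim F$.
\item For distinct critical faces $F_1,\dots,F_l$, the following are equivalent.
\begin{enumerate}
\item Some walk in the face graph passes through $F_1,\dots,F_l$ in this order.
\item For each $i<l$ there is a connection from $\bx_{F_i}$ to $\bx_{F_{i+1}}$.
\item The sequence $\bx_{F_1},\dots,\bx_{F_l}$ is an itinerary.
\item Some orbit passes within distance $\varepsilon_0$ of $\bx_{F_1},\dots,\bx_{F_l}$ in this order.
\end{enumerate}
\item All stable and unstable manifolds of fixed points meet transversally.
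\end{enumerate}
\end{theorem}

Part (1) is the expected smoothed form of the description of critical points in \cite{siersma,fkp}, and serves as preparation. Since $f$ strictly decreases an energy off its fixed points \cite{ramsauer,villatoro}, parts (1) and (3) say that $f$ is a Morse--Smale map. By part (2), the maximal length $\ell(\bW)$ of an itinerary of unstable fixed points does not depend on $\beta>\beta_0$. Let $\ell(n,d)$ be the maximum of $\ell(\bW)$ over all regular choices of $n$ patterns in $\R^d$. Our main theorem determines its order.

\begin{theorem}\label{thm:count}
\begin{enumerate}
\item For regular patterns and $\beta>\beta_0$, a connection never increases the index. It can join two fixed points of the same index $k$ only if $2\le k\le d-2$. In particular, $\ell(n,d)\le d$ for $d\le3$.
\item Let $m\ge2$, $B\ge1$, $d\ge2m$ and $n\ge2B+(m-1)(3B-1)$ be integers. There is a non-empty open set of regular $n$-tuples of patterns in $\R^d$ for each of which, for all large $\beta$, $f$ has an itinerary of $B^m$ fixed points of index $m$.
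\item For $d\ge4$, $m:=\lfloor d/2\rfloor$ and $n\ge2m$,
\[
 \Big(\frac{n}{5m}\Big)^m\ \le\ \ell(n,d)\ \le\ \Big(\frac{22\,n}{m}\Big)^m .
\]
Moreover, $2^{\lfloor(n+1)/5\rfloor}\le\max_d\ell(n,d)<2^n$ for $n\ge9$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:cips}
If all faces of $P$ are CIPS, then the patterns are regular and all faces are critical. For large $\beta$, there is a connection from $\bx_F$ to $\bx_G$ if and only if $G$ is a proper face of $F$. Hence $\ell(\bW)=\dim P$.
\end{corollary}

\begin{remark}
For the patterns in Theorem~\ref{thm:count}(2), $f$ is not the time-one map of any continuous semiflow on $P$. Such a semiflow would commute with $f$. It would therefore fix each of the finitely many fixed points and carry connections to connections. The points on connections between two given fixed points would then contain a non-constant path. For equal indices, however, transversality makes this set countable. The argument is that of \cite{palis}.
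\end{remark}

\subsection{From walks to orbits}

\begin{lemma}\label{lem:strict}
For regular patterns every arrow $F\to G$ is strict. In particular, $\dim G\le\dim F$.
\end{lemma}

\begin{proof}
Let $\bx\in F\cap N(G)$, $C:=C(\bx)\subset F$ and $H:=E(\bx)\supset G$. By \eqref{eq:reg},
$\Pi_GL_F\supset\Pi_G\Pi_HL_C=L_G$.
Choose $\by\in\ri F$ and $\bv$ with $E(\bv)=G$. Again by \eqref{eq:reg}, there is $\bu\in L_C$ with $\Pi_H(\by-\bx+\bu)=\Pi_H\bv$. For small $s>0$, the point
\[
 \ba:=\bx+s(\by-\bx+\bu)=(1-s)\Big(\bx+\frac{s}{1-s}\bu\Big)+s\by
\]
lies in $\ri F$ and satisfies $E(\ba)\subset H$. Since $\Pi_H\ba=s\Pi_H\bv$, it follows that $E(\ba)=G$.
\end{proof}

\begin{lemma}\label{lem:jac}
Let $\beta_k\to\infty$, with corresponding maps $f_k$ and Jacobians $\bJ_k$, and let $\bx\in P$.
\begin{enumerate}
\item If $\bx_k\to\bx$, then $\dist(f_k(\bx_k),E(\bx))\to0$ and $\Pi^\perp_{E(\bx)}\bJ_k(\bx_k)\to0$.
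\item If $f_k(\by_k)\to\bx$, then there is $c>0$ with
$\bet^T\bJ_k(\by_k)\bet\ge c\beta_k\Vert\Pi_{C(\bx)}\bet\Vert^2$ for all $k$ and all $\bet\in\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The softmax weights at $\bx_k$ of the indices outside $I(E(\bx))$ decay exponentially in $\beta_k$. Both claims follow from \eqref{eq:f} and \eqref{eq:jac}.

(2) Let $\bp_k:=\sm_{\beta_k}(\bW^T\by_k)$. By \eqref{eq:jac}, it suffices to show that every subsequential limit $\bp$ of $(\bp_k)$ is positive on $I(C(\bx))$. Write $\bx=\bW\bq$ with a probability vector $\bq$ that is positive on $I(C(\bx))$. We also have $\bx=\bW\bp$, and $\log\bp_k^{(i)}$ is an affine function of $\bw_i$. Therefore
\[
 \sum_i\bq^{(i)}\log\bp_k^{(i)}=\sum_i\bp^{(i)}\log\bp_k^{(i)} .
\]
Along the subsequence, the right-hand side has a finite limit. The terms on the left are non-positive, so each of them stays bounded. This proves the claim.
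\end{proof}

The next lemma continues orbits from $\beta=\infty$ by a contraction on a sequence space. This is the method of the anti-integrable limit \cite{aubry,mackay}. Regularity is not needed for it. We fix one witness for every strict arrow.

\begin{lemma}\label{lem:lift}
There is $\rho>0$ such that the following holds for large $\beta$.
\begin{enumerate}
\item If $F\to F$ is strict, then $f$ has exactly one fixed point $\bx_F$ within distance $\rho$ of $\bc_F$. It satisfies $\bx_F=\bc_F+O(1/\beta)$ and is hyperbolic of index $\dim F$.
\item Let $(F_t)_{t\in\Z}$ be a walk along strict arrows, and let $\ba_t$ be the witness of $F_t\to F_{t+1}$. Then $f$ has an orbit $(\bx_t)_{t\in\Z}$ with $\bx_t=\ba_t+O(1/\beta)$, uniformly in $t$. If $F_s=F$ for $t-K\le s\le t+K+1$, then $\Vert\bx_t-\bx_F\Vert\le2^{1-K}\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\rho$ so small that the witness $\ba$ of each strict arrow $F\to G$ has two properties. First, $\ba+\bu\in\ri F$ for $\bu\in L_F$ with $\Vert\bu\Vert\le2\rho$. Second, $\bw_i^T\bx>\bw_j^T\bx$ for $i\in I(G)$, $j\notin I(G)$ and $\Vert\bx-\ba\Vert\le\rho$. On this closed ball,
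\begin{equation}\label{eq:local}
 f(\bx)=\mu_G(\beta\Pi_G\bx)+R_G(\bx),
\end{equation}
where $R_G$ and its derivative are $O(\beta e^{-c\beta})$ for some $c>0$.

Given a walk, put $\bx_t=\ba_t+\bxi_t$ with $\Vert\bxi_t\Vert\le\rho$. For $G=F_{t+1}$ we have $\Pi_G\ba_t=0$ and $\ba_{t+1}\in\ri G$. By \eqref{eq:local}, the equation $\bx_{t+1}=f(\bx_t)$ is equivalent to the pair
\begin{align*}
 \Pi_G\bxi_t&=\beta^{-1}\mu_G^{-1}\big(\ba_{t+1}+\Pi_G(\bxi_{t+1}-R_G(\ba_t+\bxi_t))\big)=:U_t(\bxi_t,\bxi_{t+1}),\\
 \Pi_G^\perp\bxi_{t+1}&=\Pi_G^\perp R_G(\ba_t+\bxi_t)=:V_{t+1}(\bxi_t).
\end{align*}
The argument of $\mu_G^{-1}$ stays in a fixed compact subset of $\ri G$, and there are only finitely many arrows. Hence $U_t$, $V_t$ and their derivatives are $O(1/\beta)$, uniformly in $t$ and in the walk.

Since the arrow $F_t\to F_{t+1}$ is strict, the linear map $\bxi\mapsto(\Pi_{F_{t+1}}\bxi,\Pi_{F_t}^\perp\bxi)$ is onto $L_{F_{t+1}}\times L_{F_t}^\perp$. Fix a right inverse $Q_t$ that depends only on the arrow, and set
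\[
 \mathcal T(\bxi)_t:=Q_t\big(U_t(\bxi_t,\bxi_{t+1}),\,V_t(\bxi_{t-1})\big).
\]
For large $\beta$, independent of the walk, $\mathcal T$ maps the ball $\sup_t\Vert\bxi_t\Vert\le\rho$ into itself with Lipschitz constant at most $1/2$. Its fixed point has norm $O(1/\beta)$ and yields an orbit.

For the constant walk at $F$, the witness is $\bc_F$ and $Q_t$ is a two-sided inverse. So there is exactly one bi-infinite orbit within distance $\rho$ of $\bc_F$. By shift invariance it is a fixed point $\bx_F$. Since $C(\bc_F)=E(\bc_F)=F$, Lemma~\ref{lem:jac} and the min-max principle show that $\dim F$ eigenvalues of $\bJ(\bx_F)$ tend to $\infty$, and that the others tend to $0$.

Finally, $\mathcal T^{\circ K}(0)$ is within $2^{-K}\rho$ of the fixed point of $\mathcal T$, and its $t$-th entry depends only on $F_{t-K},\dots,F_{t+K+1}$. Comparison with the constant walk gives the last claim.
\end{proof}

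\begin{proof}[Proof of Theorem~\ref{thm:portrait}]
All arrows are strict by Lemma~\ref{lem:strict}. By compactness, there is $0<\varepsilon\le\rho$ with the following property. If $\bx\in P$ is within distance $\varepsilon$ of both $F$ and $N(G)$, then $F\to G$, and if in addition $F=G$, then $\Vert\bx-\bc_F\Vert\le\rho$. Call a face $G$ a \emph{label} of $\bx\in\R^d$ if
\[
 \dist(\bx,N(G))\le\varepsilon\quad\text{and}\quad\dist(f(\bx),G)\le\varepsilon .
\]
If $F$ is a label of $\bx$ and $G$ is a label of $f(\bx)$, then $F\to G$.

For large $\beta$, every point of $P$ has a label. Otherwise there would be $\beta_k\to\infty$ and points $\bx_k\to\bx$ without a label, but $E(\bx)$ eventually labels $\bx_k$ by Lemma~\ref{lem:jac}(1). Moreover, by \eqref{eq:local}, a critical face $F$ labels every point within distance $\varepsilon$ of $\bc_F$. For large $\beta$, this includes all points within distance $\varepsilon_0:=\varepsilon/2$ of $\bx_F$.

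(1) If $F$ labels a fixed point, then $F$ is critical and the point is within distance $\rho$ of $\bc_F$. Now apply Lemma~\ref{lem:lift}(1). The points $\bx_F$ are distinct for large $\beta$, because $\bc_F\in\ri F$.

(2) Labeling the points of the given orbits shows that (b) and (d) each imply (a). Clearly (c) implies (d). Assume (a). Extend the part of the walk from $F_i$ to $F_{i+1}$ constantly in both directions. Then Lemma~\ref{lem:lift}(2) gives (b). For (c), extend the whole walk constantly in both directions, and repeat each $F_i$ at least $2K+2$ times. The resulting orbit passes within $2^{1-K}\rho$ of every $\bx_{F_i}$, and $K$ is arbitrary.

(3) We use the adjoint equation, as in \cite{palmer}. Suppose that transversality fails along a bi-infinite orbit $(\bx_t)$ that tends to fixed points in both directions. Choose $0\ne\bet_0\in L_P$ orthogonal to the tangent spaces of both manifolds at $\bx_0$. Define $\bet_t\in L_P$ for all $t\in\Z$ by
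\begin{equation}\label{eq:adj}
 \bet_t=\bJ(\bx_t)\,\bet_{t+1}.
\end{equation}
The Jacobians are symmetric, so $\bet_t$ is orthogonal to both tangent spaces at $\bx_t$. As $t\to\infty$, the tangent space of the stable manifold tends to the contracting eigenspace of the limit point. The direction of $\bet_t$ thus approaches the expanding eigenspace, and \eqref{eq:adj} gives $\Vert\bet_{t+1}\Vert\le\Vert\bet_t\Vert$ for large $t$. In the same way, $\Vert\bet_t\Vert\le\Vert\bet_{t+1}\Vert$ as $t\to-\infty$. So $(\bet_t)$ is bounded. After scaling and shifting, $\sup_t\Vert\bet_t\Vert=1$ and $\Vert\bet_0\Vert\ge1/2$.

Suppose this happens for a sequence of values $\beta\to\infty$. Along a subsequence, $\bx_0\to\bx\in P$ and $\bet_0\to\bet\ne0$. From $\bet_0=\bJ(\bx_0)\bet_1$ and Lemma~\ref{lem:jac}(1) we obtain $\bet\in L_{E(\bx)}$. From $\bet_0^T\bJ(\bx_{-1})\bet_0=\bet_0^T\bet_{-1}\le1$ and Lemma~\ref{lem:jac}(2) we obtain $\bet\in L_{C(\bx)}^\perp$. This contradicts \eqref{eq:reg}.
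\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cips}]
The hypothesis gives $E(\bx)\subset C(\bx)$ for all $\bx\in P$. Hence \eqref{eq:reg} holds, and $F\to G$ implies $G\subset F$. Let $\bc$ be the point of least norm in a face $F$. Then $\by^T\bc\ge\Vert\bc\Vert^2$ for $\by\in F$, with equality on $C(\bc)$. Since $E(\bc)\subset C(\bc)$, we get $h(\bc)=\Vert\bc\Vert^2$, and so $F\subset E(\bc)$. Thus $F\to G$ for every face $G\subset F$, including $F$ itself. Theorem~\ref{thm:portrait} gives the remaining claims.
\end{proof}

\subsection{A counter}

We construct long walks in a piecewise linear model, which is afterwards transferred to the unit sphere. Counter constructions of this general kind go back to the Klee--Minty cube \cite{klee} and, for binary networks, to \cite{haken}. The difficulty here is to spend only two dimensions of $\R^d$ on each digit.

A \textbf{block} in $\R^q$ is a finite set of distinct vectors $\bg$, called \textbf{sites}, each with an affine score $\bz\mapsto\bg^T\bz+\psi_{\bg}$. Its \textbf{winners} at $\bz$ are the sites of maximal score. A \textbf{system} is a finite list of blocks. Sites of different blocks are regarded as different objects.

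A \textbf{state} is a choice of one site from each block. A \textbf{segment} is a choice of two sites from one block and one site from each of the others. We write both as Minkowski sums, such as $\bg+\br$ and $[\bg,\bg']+\br$, and use the same symbols for the corresponding point or line segment in $\R^q$. The direction of the segment $\Sigma=[\bg,\bg']+\cdots$ is $\Delta(\Sigma):=\bg'-\bg$, up to sign.

\begin{definition}
There is a \textbf{step} from a segment $\Sigma$ to a segment $\Sigma'$ at $\bz$ if $\bz\in\ri\Sigma$, the winners at $\bz$ are exactly the sites of $\Sigma'$, and $\Delta(\Sigma)^T\Delta(\Sigma')\ne0$.

A \textbf{tour} consists of segments $\Sigma_0,\dots,\Sigma_T$ with $\Sigma_0=\Sigma_1$, and points $\bz_t\in\ri\Sigma_t$, such that
\begin{enumerate}
\item for $t<T$ there is a step from $\Sigma_t$ to $\Sigma_{t+1}$ at $\bz_t$;
\item at the \textbf{exit} $\bz_T$ each block has a unique winner, and $\bz_T\notin\conv\{\bz_0,\dots,\bz_{T-1}\}$.
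\end{enumerate}
A \textbf{rest} of the tour is a segment $\Sigma$ with $\Sigma=\Sigma_t=\Sigma_{t+1}$ for some $t$.
\end{definition}

We specify the scores of a block $\br_0,\br_1,\dots$ through its \textbf{gaps} $D_k$, the score of $\br_{k+1}$ minus the score of $\br_k$. Any affine functions $D_k$ with gradients $\br_{k+1}-\br_k$ can occur. Suppose that $D_k(\bz)>0$ for $k<l$ and $D_k(\bz)<0$ for $k>l$. Then $\br_l$ is the only winner if $D_l(\bz)<0$ or if $\br_l$ is the last site. The winners are $\br_l$ and $\br_{l+1}$ if $D_l(\bz)=0$. Both constructions below use the increasing sequence
\begin{equation}\label{eq:tau}
 \tau_{3s}:=3s,\qquad\tau_{3s+1}:=3s+\tfrac12,\qquad\tau_{3s+2}:=3s+1\qquad(s=0,1,\dots).
\end{equation}

The first lemma adds a leading digit. The new block detects the exit of the old tour, advances by one, and restarts the old tour.

\begin{lemma}\label{lem:digit}
Let a system in $\R^q$ have a tour with $r$ rests, and let $B\ge1$. Embed the system in $\R^q\times\{0\}\subset\R^{q+1}$. Then one can add a block of $3B-1$ sites so that the new system has a tour with $Br$ rests.
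\end{lemma}

\begin{proof}
Let $\bom$ be the state that wins at $\bz_T$. The vectors $\bv\in\R^q$ with
\begin{equation}\label{eq:sep}
 \bv^T(\bz_t-\bz_T)<0\qquad\text{for all }t<T
\end{equation}
form a non-empty open set. Ties occur only on finitely many hyperplanes. On a smaller non-empty open set, the winners at $\bom+\bv/2$ therefore form one fixed state $\bom'$. Choose $\bv$ in this set with $\bv^T\Delta(\Sigma_T)\ne0$ and $(\bz_0-\bom'-\bv)^T\Delta(\Sigma_0)\ne0$. For $\bv':=2(\bz_0-\bom')-\bv$ we then have
\[
 \bom'+\tfrac12(\bv+\bv')=\bz_0,\qquad(\bv'-\bv)^T\Delta(\Sigma_0)\ne0 .
\]

For $k\equiv0,1,2\pmod3$, respectively, put $\bv_k:=0,\bv,\bv'$ and $\by_k:=\bz_T,\ \bom+\bv/2,\ 0$. With a large parameter $M$, the new sites are $\br_k:=(\bv_k,Mk)$ for $0\le k\le3B-2$, with gaps
\[
 D_k(\bz,M\tau):=M^2(\tau-\tau_k)+(\bv_{k+1}-\bv_k)^T(\bz-\by_k).
\]
We call $\tau$ the level of the point $(\bz,M\tau)$. The winners of the old blocks do not depend on the level. For $s=0,\dots,B-1$ in turn, the new tour runs through the following rows.
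\[
\begin{array}{l|l|l|l}
 \text{segment}&\bz&\text{level}&\text{winners}\\ \hline
 \Sigma_t+\br_{3s}\quad(t=0,\dots,T-1)&\bz_t&3s&\Sigma_{t+1}+\br_{3s}\\
 \Sigma_T+\br_{3s}&\bz_T&3s&\bom+[\br_{3s},\br_{3s+1}]\\
 \bom+[\br_{3s},\br_{3s+1}]&\bom+\bv/2&3s+1/2&\bom'+[\br_{3s+1},\br_{3s+2}]\\
 \bom'+[\br_{3s+1},\br_{3s+2}]&\bz_0&3s+3/2&\Sigma_0+\br_{3s+3}
\end{array}
\]
For $s=B-1$, it ends at the point in the third row.

Each listed point lies in the relative interior of its segment. In the last two rows it is the midpoint. The winners of the old blocks are as listed by construction, where the last row uses $\Sigma_1=\Sigma_0$.

The vectors $\bz$ in the table do not depend on $M$. For large $M$, the gap $D_k$ thus has the sign of $\tau-\tau_k$ whenever $\tau\ne\tau_k$. Three cases with $\tau=\tau_k$ remain. In the first row $D_{3s}<0$ by \eqref{eq:sep}, in the second row $D_{3s}=0$, and in the third row $D_{3s+1}=0$. This verifies the last column. The inner products of consecutive directions are
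\[
 \Delta(\Sigma_t)^T\Delta(\Sigma_{t+1}),\quad
 \Delta(\Sigma_T)^T\bv,\quad
 M^2+\bv^T(\bv'-\bv),\quad
 (\bv'-\bv)^T\Delta(\Sigma_0),
\]
and none of them vanishes for large $M$.

At the final point, the winners form the state $\bom'+\br_{3B-2}$. Its level exceeds all earlier levels, so it is an exit. The rests are the segments $\Sigma+\br_{3s}$, where $\Sigma$ is an old rest and $0\le s<B$.
\end{proof}

To obtain the sharp exponent in even dimensions, the two lowest digits have to share a plane. For this, the second block is given an additional task: it also carries the first digit from each value to the next.

\begin{lemma}\label{lem:base}
For every $B\ge1$ there is a system in $\R^2$ with two blocks, of $2B$ and $3B-1$ sites, that has a tour with $B^2$ rests.
\end{lemma}

\begin{proof}
Write points as $\bz=(z_1,z_2)$. Let $M$ be large and $\kappa:=M^{-2}$. The first block has the sites
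\[
 \bg_{2j}:=(2j,-2j\kappa),\qquad\bg_{2j+1}:=\bg_{2j}+(1,0)\qquad(0\le j<B)
\]
and the gaps
\[
 A_{2j}(\bz):=z_1-2j-\kappa^3\quad(j<B),\qquad
 A_{2j+1}(\bz):=z_1-2\kappa z_2-2j-\tfrac14\quad(j<B-1).
\]
Put $\bom:=\bg_{2B-1}$ and $v:=\kappa M$, and define $v'$ by $2B-1+(v+v')/2=\kappa^3$. The second block has the sites $\br_k:=(v_k,Mk)$ for $0\le k\le3B-2$, where $v_k=0,v,v'$ for $k\equiv0,1,2\pmod3$. Note that $\br_{3s+1}-\br_{3s}=M(\kappa,1)$. We set
\[
 D_{3s}(\bz):=M\big(\kappa z_1+z_2-3sM-\kappa/2\big).
\]
The gap $D_{3s+1}$ is chosen to vanish at the midpoint of $\bom+[\br_{3s},\br_{3s+1}]$, and $D_{3s+2}$ to vanish at $(0,(3s+1)M)$.

Abbreviate $\bu_{j,s}:=\bg_{2j}+\br_{3s}$ and $\Sigma_{j,s}:=[\bg_{2j},\bg_{2j+1}]+\br_{3s}$. In the following table, $\bg_{2B}$ is to be read as $\bom$.
\[
\begin{array}{c|l|l|l}
 &\text{segment}&\text{point}&\text{winners}\\ \hline
 \text{(a)}&\Sigma_{j,s}&\bu_{j,s}+(\kappa^3,0)&\Sigma_{j,s}\\
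 \text{(b)}&\Sigma_{j,s}&\bu_{j,s}+(1/2,0)&\bg_{2j+2}+[\br_{3s},\br_{3s+1}]\\
 \text{(c)}&\bg_{2j+2}+[\br_{3s},\br_{3s+1}]&\bu_{j+1,s}+\kappa^2(\kappa,1)&\Sigma_{j+1,s}\\
 \text{(d)}&\bom+[\br_{3s},\br_{3s+1}]&\text{midpoint}&\bom+[\br_{3s+1},\br_{3s+2}]\\
 \text{(e)}&\bom+[\br_{3s+1},\br_{3s+2}]&\text{midpoint}&\Sigma_{0,s+1}
\end{array}
\]
For $s=0,\dots,B-1$ in turn, the tour takes (a), (b), (c) for each $j=0,\dots,B-2$, followed by (a), (b) for $j=B-1$, and then (d), (e). For $s=B-1$, it ends at the point in (d).

Each point lies in the relative interior of its segment. As $M\to\infty$, the points satisfy $z_1=O(1)$ and $z_2=M\tau+o(1)$. The level $\tau$ is $3s$ in (a)--(c), $3s+1/2$ in (d), and $3s+3/2$ in (e). At these points,
\begin{equation}\label{eq:asym}
 A_{2i+1}=z_1-2i-\tfrac14+o(1),\qquad M^{-2}D_k=\tau-\tau_k+o(1).
\end{equation}

The values of $z_1$ in (a)--(e) are
\[
 2j+\kappa^3,\qquad 2j+\tfrac12,\qquad 2j+2+\kappa^3,\qquad 2B-1+\tfrac v2,\qquad\kappa^3 .
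\]
Hence $A_{2j}$, $A_{2j+2}$ and $A_0$ vanish in (a), (c) and (e), respectively, with earlier gaps positive and later gaps negative. In (b), $A_i>0$ for $i\le2j+1$ and $A_i<0$ for larger $i$. In (d), all $A_i$ are positive. This gives the winners of the first block.

For the second block, \eqref{eq:asym} decides all signs except that of $D_{3s}$ in (a)--(c) and that of $D_{3s+1}$ in (d). The latter gap vanishes by definition. The values of $D_{3s}/(M\kappa)$ in (a), (b), (c) are
\[
 \kappa^3-\tfrac12<0,\qquad0,\qquad\kappa+\kappa^3-\tfrac12<0 .
\]
This gives the winners of the second block.

The inner products of consecutive directions in (a)--(e) are $1$, $v$, $v$, $M^2+v(v'-v)$ and $v'-v$. They are non-zero for large $M$, since $v=1/M$ and $v'\to2-4B$. At the final point, the winners form the state $\bom+\br_{3B-2}$, and $z_2$ is larger than at all earlier points. The rests are the $B^2$ segments $\Sigma_{j,s}$.
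\end{proof}

It remains to turn sites into unit vectors. Each block becomes a small cluster around a coordinate vector. The constant terms of the scores, which have no counterpart in \eqref{eq:f}, are produced by tilting each cluster towards the next one.

\begin{lemma}\label{lem:sphere}
Let a system in $\R^q$ with $m\ge2$ blocks and at most $n$ sites have a tour with $r$ rests, and let $d\ge q+m$. Then there is a non-empty open set of $n$-tuples of unit vectors in $\R^d$ whose face graph has a walk through $r$ distinct critical faces of dimension $m$.
\end{lemma}

\begin{proof}
Let $\be_1,\dots,\be_m$ be the standard basis of $\R^m$, with indices taken modulo $m$. For small $\delta>0$ and a site $\bg$ of block $i$, put $\gamma_{\bg}:=\psi_{\bg}+\Vert\bg\Vert^2/2$ and
\[
 \bw_{\bg}:=\Big(\delta\bg,\ \sqrt{1-\delta^2\Vert\bg\Vert^2-\delta^4\gamma_{\bg}^2}\;\be_i+\delta^2\gamma_{\bg}\,\be_{i+1}\Big)\in\R^q\times\R^m\subset\R^d .
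\]
These are unit vectors because $m\ge2$. Any further patterns are placed, for the moment, at $(0,-m^{-1/2}\sum_i\be_i)$.

Consider a step from $\Sigma$ to $\Sigma'$ at $\bz$. For real weights $p_{\bg}$ on the $m+1$ sites of $\Sigma$, let $\bx:=\sum p_{\bg}\bw_{\bg}$ and $\bar\bg:=\sum p_{\bg}\bg$. Let $\pi_i$ be the total weight in block $i$. The $\be_i$-coordinate of $\bx$ is $X_i=\pi_i+O(\delta^2)$. For any site $\bg$ of block $i$,
\begin{equation}\label{eq:expand}
 \bw_{\bg}^T\bx=X_i+\delta^2\Big(\bg^T\bar\bg-\tfrac12\Vert\bg\Vert^2\pi_i+\gamma_{\bg}\pi_{i+1}\Big)+O(\delta^4).
\end{equation}

We impose $m+1$ linear equations on the weights. The first is $\sum p_{\bg}=1$. The next $m-1$ equate the values $\bw_{\bg}^T\bx$ for one chosen site of $\Sigma'$ in each block. The last is $\delta^{-2}(\bw_{\bg'}-\bw_{\bg})^T\bx=0$ for the two sites $\bg,\bg'$ of $\Sigma'$ that share a block.

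By \eqref{eq:expand}, the coefficients converge as $\delta\to0$. In the limit, the first $m$ equations say that $\pi_i=1/m$ for all $i$. Then $m\bar\bg$ lies on the line through $\Sigma$, and the bracket in \eqref{eq:expand} is $1/m$ times the score of $\bg$ at $m\bar\bg$. Since $\Delta(\Sigma)^T\Delta(\Sigma')\ne0$, the last equation has the unique solution $m\bar\bg=\bz$. The limiting system is therefore non-singular. Its solution is positive because $\bz\in\ri\Sigma$.

For small $\delta$, the system is still non-singular, and its solution is positive and close to the limit. By \eqref{eq:expand}, each site outside $\Sigma'$ has a strictly smaller inner product with $\bx$ than the sites of $\Sigma'$ in its block. The common inner product of the sites of $\Sigma'$ is close to $1/m$, and that of the further patterns is negative. So $\bx$ is a convex combination of the patterns of $\Sigma$, and $\bw_j^T\bx$ is maximal exactly for the patterns of $\Sigma'$. Non-singularity also shows that the patterns of $\Sigma$ are affinely independent.

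Fix a $\delta$ that works for all steps of the tour. Non-singularity, positivity and the strict inequalities persist in a neighborhood of this $n$-tuple. Take the open subset of this neighborhood on which the patterns are distinct. Each $\Sigma_t$ is the target of a step, as $\Sigma_0=\Sigma_1$. Its patterns are therefore the vertices of a face $F_t$ of dimension $m$, and $F_t\to F_{t+1}$ for $t<T$. Distinct rests give distinct critical faces.
\end{proof}

\subsection{The length of itineraries}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
(1) By Theorem~\ref{thm:portrait} and Lemma~\ref{lem:strict}, the index cannot increase. A connection between fixed points of the same index $k$ gives a walk $F=F_0\to\dots\to F_T=G$ of $k$-faces, where $F\ne G$ are critical. We may assume that consecutive faces differ. We exclude four values of $k$.

There is at most one $d$-face, so $k\ne d$. Since $E(\bw_i)=\{\bw_i\}$, we have $k\ne0$.

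If $k=1$, then $\bc_F$ is the midpoint of $F$, and $E(\bc_F)=F$. Any other point of $F$ has the form $\lambda\bw_i+(1-\lambda)\bc_F$ with $i\in I(F)$ and $0<\lambda\le1$. It exposes only $\bw_i$. So $F$ has no arrow to another edge.

If $k=d-1$, then $\dim P=d$, and $N(G)$ is the ray through $\bc_G\ne0$. Let $H:=F_{T-1}$, and let $\bx$ be a witness of $H\to G$. Then $\bx=\lambda\bc_G$ with $\lambda>0$, and $\lambda<1$ because $\bx\in P\setminus G$. Some arrow ends in $H$; for $T=1$ take $F\to F$. Its witness $\by\in P$ has $E(\by)=H\ne P$, and so $\by^T\bx=h(\by)\ge\Vert\by\Vert^2>0$. It follows that $\by^T\bc_G=h(\by)/\lambda>h(\by)$, which is impossible.

For $d\le3$, the index therefore strictly decreases along an itinerary. This gives $\ell(n,d)\le d$.

(2) Start from Lemma~\ref{lem:base} and apply Lemma~\ref{lem:digit} $m-2$ times. The result is a system in $\R^m$ with $m$ blocks and $2B+(m-1)(3B-1)$ sites, which has a tour with $B^m$ rests. Intersect the open set of Lemma~\ref{lem:sphere} with the open dense set of Lemma~\ref{lem:generic}, and apply Theorem~\ref{thm:portrait}.

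(3) Put $B:=\lfloor(n+m)/(3m)\rfloor\ge1$. Then
\[
 2B+(m-1)(3B-1)\le m(3B-1)\le n<m(3B+2)\le5mB,
\]
and part (2) gives the lower bound.

By Theorem~\ref{thm:portrait}(1), $\ell(\bW)$ is at most the number of faces of $P$. Let $a:=\dim P$. We use the upper bound theorem in the following form \cite{mcmullen}, \cite[Sections~8.3 and~8.4]{ziegler}. The number of faces of $P$ is at most that of a simplicial $a$-polytope with $n$ vertices. The latter number is $\sum_{i=0}^a2^{a-i}h_i$, where the $h$-vector satisfies $0\le h_i=h_{a-i}\le\binom{n-a-1+i}{i}$. Consequently,
\[
 \ell(\bW)\le2^{d+1}\sum_{i=0}^m\binom ni\le4^{m+1}\Big(\frac{en}{m}\Big)^m\le\Big(\frac{22\,n}{m}\Big)^m,
\]
where we used $4\le2^m$ and $8e<22$.

For the last assertion, take $B=2$, $m=\lfloor(n+1)/5\rfloor$ and $d=2m$ in part (2), and note that $P$ has fewer than $2^n$ faces.
\end{proof}

\section{Numerical Considerations}

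A single connection between saddles of equal index can be checked by hand. Consider the following six vectors in $\R^4$. All have squared length $170$, and normalizing them only rescales $\bx$ and $\beta$.
\[
 \bw_{1,2}=(5,\pm12,0,1),\quad\bw_3=(-13,0,0,1),\quad
 \bw_{4,5}=(12,\pm5,0,-1),\quad\bw_6=(11,0,7,0).
\]
Let $F:=\conv\{\bw_1,\bw_2,\bw_3\}$ and $G:=\conv\{\bw_4,\bw_5,\bw_6\}$. Exact arithmetic gives
\[
\begin{array}{c|l|l}
 \text{arrow}&\text{witness }\ba&(\bw_1^T\ba,\dots,\bw_6^T\ba)\\ \hline
 F\to F&(13\bw_1+13\bw_2+10\bw_3)/36&(1,1,1,-1,-1,0)\\
 F\to G&(7\bw_1+7\bw_2+4\bw_3)/18&(6,6,-12,11,11,11)\\
 G\to G&(19\bw_4+19\bw_5+13\bw_6)/51&(2957,2957,-7825,7226,7226,7226)/51
\end{array}
\]
The space $L_F$ is spanned by $\be_1,\be_2$, and $L_G$ is spanned by $\be_2$ and $(-1,0,7,1)$. Hence $\Pi_GL_F=L_G$, and all three arrows are strict. By Lemma~\ref{lem:lift}, for all large $\beta$ there is a connection between two fixed points of index $2$, located near the disjoint triangles $F$ and $G$. The second row shows that $F$ is not CIPS.

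\section{Conclusion}

The number of unstable fixed points that one orbit can visit changes abruptly between dimensions three and four. For regular patterns and large $\beta$, it is at most $d$ when $d\le3$. When $d\ge4$, its maximum is $(\Theta(n/d))^{\lfloor d/2\rfloor}$ for $n\ge d$, with absolute constants. The result also gives a dynamical meaning to the CIPS condition of \cite{beise}: a face is CIPS exactly when all of its arrows lead to its own faces.

These are worst-case statements. The patterns in our construction form tight clusters, and we have not estimated the threshold $\beta_0$, which depends on them. The queries that follow a given itinerary to a given accuracy form an open set, but we give no lower bound for its volume. It would be interesting to know $\ell(\bW)$ for random patterns, and to locate the exponential growth rate of $\max_d\ell(n,d)$ between $2^{1/5}$ and $2$.

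\appendix
\section{The Genericity of Regular Patterns}

\begin{lemma}\label{lem:generic}
For $d\ge2$, the regular $n$-tuples contain an open dense subset of full measure of the product of $n$ unit spheres in $\R^d$.
\end{lemma}

\begin{proof}
For $1\le k\le d$, consider all determinants of the two forms
\[
 \det\big((\bw_{j_a}-\bw_{j_0})^T(\bw_{i_b}-\bw_{i_0})\big)_{a,b=1}^k,\qquad
 \det\big((\bw_{j_a}-\bw_{j_0})^T\bw_{i_b}\big)_{a,b=1}^k .
\]
The indices $j_a$ are distinct, and so are the indices $i_b$, but the two lists may overlap.

None of these functions vanishes identically on the product of spheres. To see this, assign the vectors $-\be_1,\be_1,\dots,\be_k$ in some order to $j_0,\dots,j_k$. For the first form, assign the same $k+1$ vectors to $i_0,\dots,i_k$, consistently on the overlap. For the second form, give $-\be_1$ to an index outside $\{i_1,\dots,i_k\}$, and assign $\be_1,\dots,\be_k$ to $i_1,\dots,i_k$, again consistently. In both cases the matrix pairs two bases of $\R^k$, and so it is invertible.

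The product of spheres is a connected real analytic manifold. All these determinants are therefore non-zero on an open dense set of full measure. Take patterns in this set. They are distinct, by the first form with $k=1$ and equal lists.

Let $\bx\in P$, $c:=\dim C(\bx)$ and $l:=\dim E(\bx)$. Suppose that $l>c$. Then $\bx$ is an affine combination of $c+1$ vertices of $C(\bx)$, and it is orthogonal to the differences of $c+2$ vertices of $E(\bx)$. A determinant of the second form with $k=c+1$ would vanish. Hence $l\le c$. For $l=0$, condition \eqref{eq:reg} is trivial. For $l\ge1$, choose $l+1$ vertices of each of the two faces. The determinant of the first form shows that $\Pi_{E(\bx)}L_{C(\bx)}$ has dimension $l$, which is \eqref{eq:reg}.
\end{proof}

\end{document}
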